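\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{On the Minimal Width of Second Order Recurrent Neural Networks:\\ One Neuron per Tape Cell Simulates Every Turing Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mali, Ororbia, Kifer and Giles simulate a Turing machine with $n$ states and $m$ symbols by a locally connected second order recurrent network with $m+n+1$ sigmoid neurons per tape cell, and obtain a universal network with $11$. We prove that one neuron per cell suffices for every machine. The network has three parameters, and each neuron is coupled symmetrically to its two nearest neighbors. The simulation starts from a constant blank background, runs in linear time, uses bounded precision, and tolerates small errors at every step. For a fixed alphabet, both the slowdown and the number of bits are $n\,\mathrm{polylog}\,n$. We show that the number of bits is optimal up to the logarithmic factors, and that the slowdown is too, among networks with quasipolynomial weights. We also show that no fixed number of neurons per cell simulates all machines in real time, even with arbitrary real weights, and that one first order neuron per cell does not suffice. Our network is a scalar, diffusively coupled map lattice with an analytic unimodal local map, so such lattices are Turing complete.
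\end{abstract}

\section{Introduction}

Recurrent neural networks (RNNs) can store the tape of a Turing machine (TM) in two ways. One packs it into a few numbers of unbounded precision \cite{SS95}; a recent result of this kind uses an iterated network of width four \cite{BCW26}. The other gives each tape cell its own column of neurons, with shared weights and connections between neighboring columns only. This approach goes back to Sun, Chen, Lee and Giles \cite{SCLG91}, and convolutional models such as the Neural GPU use the same layout \cite{PMB19}. Mali, Ororbia, Kifer and Giles \cite{MOKG23} develop it for second order, or tensor, RNNs (TRNNs). They simulate a TM with $n$ states and $m$ symbols in real time with $m+n+1$ neurons per column. A small universal machine \cite{NW09} then gives a universal network with $11$ neurons per column. We ask how far these numbers can be reduced, and at what cost.

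The closest earlier results concern cellular automata. Those of Smith \cite{Smi71} and of Lindgren and Nordahl \cite{LN90} simulate TMs directly, with a number of states that grows with the machine. Rule 110 has only two states. It is the sign of $z-\frac12+y(2-x-2z)$ on the neighborhood $(x,y,z)$, so one second order neuron of high gain realizes it. Its known universality \cite{Coo04,NW06}, however, needs infinite periodic patterns on both sides of the input, spreads each symbol over many columns, and has polynomial time overhead. A neuron used as a bit cannot hold a whole tape cell.

There are related results for continuous systems. Orponen and Matamala \cite{OM96} obtain universality in finite two-dimensional coupled map lattices, with unbounded precision. Bhoyar and Gade \cite{BG26} realize Boolean gates in a lattice of circle maps. Cotler and Rubinfien \cite{CR26} construct a universal reaction--diffusion system with several fields, which keeps the tape in the precision of the concentrations. Magen, Joshi and Vardi \cite{MJV26} simulate time-bounded TMs with one autoregressive neuron, whose fan-in grows with the time bound.

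In this paper the fan-in is three, the precision does not depend on the input, and each neuron holds one tape cell. Our contributions are as follows.
\begin{itemize}
\item \textbf{One neuron per column suffices.} Every TM is stably simulated, cell for cell, by a TRNN with one sigmoid neuron per column. The slowdown and the precision are $m^2n\,\mathrm{polylog}(mn)$ (Theorem~\ref{thm:main}). Thus both $m+n+1$ and $11$ can be replaced by $1$, at the price of a constant factor in time.
\item \textbf{The cost is nearly optimal in $n$.} With a fixed number of neurons per column, the precision must be $\Omega(n)$. The slowdown must be $n/\mathrm{polylog}\,n$ for quasipolynomial weights, and $n^{\Omega(1)}$ for arbitrary real weights (Theorem~\ref{thm:lower}).
\item \textbf{Second order connections are needed.} One first order neuron per column cannot simulate any TM with four input symbols cell for cell (Theorem~\ref{thm:first}).
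\end{itemize}

In our construction each neuron runs around a long cycle and stores its cell in its phase. The transition table is written into the shape of the cycle by the choice of a single bias. Once per cycle, a neuron reads one table entry from its neighbors and delays itself accordingly. Storing a table in the digits of a weight is an idea of Siegelmann and Sontag \cite{SS94}, and storing data in phases is familiar from spiking networks \cite{Maa96}. The difficulty here is that one scalar variable must serve as clock, memory, table and error corrector.

Section~\ref{sec:not} gives definitions. Section~\ref{sec:timing} simulates TMs by a discrete system of interacting clocks. Section~\ref{sec:neuron} realizes each clock by one neuron. Section~\ref{sec:lower} proves the lower bounds.

\section{Background and Notation}\label{sec:not}

A TM $M$ has $n\ge2$ states, $m\ge2$ symbols including the blank, and a tape indexed by $\mathbb Z$. The input begins in cell $0$, where the head starts. The head moves at every step until $M$ halts, after which the configuration stays fixed. (A stationary step can be replaced by two moves, which at most doubles $n$ and the running time.) The \emph{content} of a cell is its symbol, together with the state if the head is there. It is \emph{accepting} if it includes an accepting state.

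Let $\sigma(x)=1/(1+e^{-x})$. A locally connected TRNN with $k$ neurons per column has activities $Z_i^t\in[0,1]^k$, $i\in\mathbb Z$, and evolves by
\[
Z_i^{t+1}=\sigma\bigl(Q(Z_{i-1}^t,Z_i^t,Z_{i+1}^t)\bigr).
\]
Here $Q:\mathbb R^{3k}\to\mathbb R^k$ is a polynomial map of degree at most two, and $\sigma$ acts on each coordinate. The $O(k^3)$ coefficients of $Q$ are the \emph{weights}. The network is \emph{first order} if $Q$ is affine.

\begin{definition}\label{def:sim}
A network \emph{simulates $M$ with slowdown $\tau$} if there are pairwise disjoint compact sets $C_\alpha\subseteq[0,1]^k$, one for each content $\alpha$, and start vectors $x_\alpha\in C_\alpha$ and $x_*\in C_{\rm blank}$, such that the following hold.
\begin{enumerate}
\item On any input, start column $-1$ at $x_*$ and every other column at the vector $x_\alpha$ of its cell. Then $Z_i^{\tau t}\in C_\alpha$ whenever cell $i$ has content $\alpha$ after $t$ steps.
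\item Some neuron separates the sets of accepting contents from all the others by a gap of at least $1/4$.
\end{enumerate}
The simulation is \emph{stable with precision $b$} if the weights and start vectors are multiples of $2^{-b}$ of magnitude at most $2^b$, and condition 1 still holds when, after every step, every activity is moved within $[0,1]$ by up to $2^{-b}$.
\end{definition}

The marker $x_*$ lets a mirror-symmetric network tell left from right. We use two published results.

\begin{theorem}[{\cite[Theorem 12]{BGT14}}]\label{thm:bgt}
For a finite set $A$, every map $A^r\to A^r$ is a composition of $5r-4$ maps, each of which overwrites one fixed coordinate with a function of all $r$ coordinates.
\end{theorem}

\begin{theorem}[{\cite{KM97}; see \cite[Theorem 8.14]{AB99}}]\label{thm:km}
Suppose an algorithm computes a bit from an input and $D$ real parameters with at most $t$ arithmetic operations, comparisons and evaluations of $\exp$. Then the class of functions obtained by varying the parameters has VC dimension $O(D^2t^2)$.
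\end{theorem}

\section{Timing Systems are Turing Complete}\label{sec:timing}

Put $d(g)=(3^g-1)/2$ for integers $g\ge0$. These are the delays that a neuron will be able to produce.

\begin{definition}
A \emph{timing system} consists of integers $T\ge16$ and $P\ge2T$ and a table $G:\mathbb N\to\mathbb N$ that vanishes outside $[T,P-T/2]$ and satisfies $d(G(a))\le T-2$ for all $a$.

Each column $i\in\mathbb Z$ \emph{resets} at certain integer times. Its \emph{age} is the time since its latest reset, and is $0$ at a reset. If a column resets at time $t$, when its neighbors have ages $a$ and $a'$, it \emph{reads} $g=G(a)+G(a')$ and next resets at time $t+P+d(g)$. It is \emph{idle} during this period if $g=0$. A run is \emph{clean} if $G(a)G(a')=0$ at every reset.
\end{definition}

The \emph{phase} $\varphi_i$ of column $i$ is the time of its latest reset, modulo $P$. We say that $i$ \emph{hears} its neighbor $j$ if $G((\varphi_i-\varphi_j)\bmod P)\neq0$. When $i$ resets, the age of $j$ is either this residue or at least $P$, and it is the residue if $j$ is idle.

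We will arrange that at most one ordered pair hears at any time. Starting from idle columns, such a run is clean and proceeds one \emph{jump} at a time. The hearing column reads $g\ne0$ at its next reset. After a further time $P+d(g)$ its phase advances by $d(g)$. Meanwhile all other columns stay idle and keep their phases.

We first show that logarithmically many jumps can evaluate any function.

\begin{lemma}\label{lem:route}
Let $r\ge1$ and $F=40r$. Let $S=3^\mu$ be the least power of three greater than $F$, and let $W=(F+1)3^{r+1}S$. For every map $\Phi$ of $\{0,\dots,3^r-1\}$ to itself, there are an integer $\Delta\in[0,W]$ and a partial function $g:\{0,\dots,W\}\to\{\mu,\dots,\mu+r+1\}$ with the following property. For every $x$, the iteration $y\mapsto y+d(g(y))$ started at $3Sx$ is defined for exactly $F$ steps, and ends at $\Delta+3S\Phi(x)\le W$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:bgt}, padded with identity maps, $\Phi$ is a composition of $5r$ overwrites of ternary digits. Append a lowest scratch digit, so that $x$ becomes $w=3x$. Perform each overwrite in eight steps, by doing each of the following twice, in this order:
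\begin{enumerate}
\item raise the scratch digit by one if it is below the value to be written;
\item raise the digit to be overwritten by one if it is below the scratch digit;
\item lower that digit by one if it is above the scratch digit;
\item lower the scratch digit by one if it is positive.
\end{enumerate}
Each of the $F$ steps has a fixed direction and a fixed digit position $i\in\{0,\dots,r\}$. Whether it acts depends only on the current $w$.

After $s$ steps we represent $w$ by $y=\Delta_s+Sw$, where $\Delta_0=0$. Note that $d(\mu+i+1)-d(\mu+i)=3^iS$. For a raising step, put $\Delta_{s+1}=\Delta_s+d(\mu+i)$, and take $g(y)=\mu+i+1$ if the step acts and $g(y)=\mu+i$ otherwise. For a lowering step, exchange $\mu+i$ and $\mu+i+1$ in this prescription. Let $\Delta=\Delta_F$.

Every jump used satisfies $-2d(g)\equiv1\pmod S$, so after $s$ steps $-2y\equiv s\pmod S$. Since $F<S$, positions that belong to different $s$ are distinct. Hence $g$ is well defined, and it can be left undefined at the final positions. The starting position and each jump are less than $3^{r+1}S$, which gives the bound $W$.
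\end{proof}

We refine contents into \emph{types}. A \emph{tape type} $c$ is a symbol with a mark in $\{-1,0,1\}$. The mark is the direction in which the head last left the cell, or $0$ if it never did. A \emph{head type} $h$ is a state, a symbol, and the direction $e=\pm1$ of the latest move. Initially $e=1$, cell $-1$ has mark $1$, and all other marks are $0$. Marks to the left of the head are always $0$ or $1$, and marks to the right are $0$ or $-1$. So exactly one neighbor of the head has mark $e$, namely the one behind it. In particular, the types of the head and of a neighbor determine whether the head moves to that neighbor next.

\begin{theorem}\label{thm:timing}
Let $J=6m^2n$. There are a timing system with $P=O(J\log^2J)$, an integer $K=O(\log J)$, and distinct ages $0<a(\alpha)<P$ for the types $\alpha$, with the following property. Suppose that all columns are idle and that their ages encode a configuration reached by $M$. Then the run is clean, and after time $KP$ all columns are idle and their ages encode the next configuration. Moreover, $G(a(\alpha))$ is $1$ for accepting types and $0$ for the others.
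\end{theorem}

\begin{proof}
\emph{Labels.} Give the $3m$ tape types the labels $\ell(c)=0,\dots,3m-1$, and the $2mn$ head types the labels $\ell(h)=3m,6m,\dots,J$. The difference $\ell(h)-\ell(c)$ determines both $h$ and $c$. For a non-halting $h$, let $c'$ be the tape type that it leaves behind. If $h$ moves to a neighbor of type $c$, let $h'$ be the resulting head type.

Take the least $r$ with $3^r>2J$, and choose maps $\Phi,\Phi'$ such that
\[
\Phi\bigl(\ell(c)-\ell(h)+J\bigr)=\ell(h')-\ell(h)+J,\qquad
\Phi'\bigl(\ell(h)-\ell(c)+J\bigr)=\ell(c')-\ell(c)+J
\]
whenever the right sides are defined. Lemma~\ref{lem:route} gives $F,S,W$ and pairs $(\Delta,g)$ and $(\Delta',g')$.

\emph{Stations.} Take the least $\kappa$ with $u:=3^\kappa/2\ge100W$. Define six \emph{stations} and the period by
\begin{align*}
\pi_0&=0,& \pi_1&=d(\kappa),& \pi_2&=\pi_1+\Delta+d(\kappa+3),\\
\pi_3&=\pi_2+d(\kappa+1),& \pi_4&=\pi_3+d(\kappa+3),& \pi_5&=\pi_4+d(\kappa+2),
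\end{align*}
and $P=\pi_5+\Delta'+d(\kappa+3)$. Let $T=\lceil27.5u\rceil$. A column of type $\alpha$ at station $\pi$ has phase $\pi+3S\ell(\alpha)$. While it runs the iteration of Lemma~\ref{lem:route} it advances by at most $W$, and we still regard it as being at that station.

Phases at $\pi_0,\dots,\pi_5$ lie within $4W$ of $0,u,28u,31u,58u,67u$, respectively, and $P$ lies within $3W$ of $94u$. So each phase difference modulo $P$ is within $11W<u/8$ of some multiple $ju$. We then say that it lies in \emph{window} $j$, taken modulo $94$. Adjacent columns will both be at $\pi_0$, which gives window $0$, or will occupy one of these pairs of stations:
\[
\begin{array}{c|cccccccc}
\text{stations}&\pi_0\pi_1&\pi_0\pi_2&\pi_0\pi_3&\pi_0\pi_4&\pi_0\pi_5&\pi_1\pi_4&\pi_2\pi_4&\pi_2\pi_5\\\hline
\text{windows}&\pm1&\pm28&\pm31&\pm36&\pm27&\pm37&\pm30&\pm39
\end{array}
\]
These sixteen windows are distinct, and none is window $29$. We can therefore specify $G$ separately for each ordered pair of stations.

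\emph{The table.} Let $G$ vanish except as follows.
\begin{enumerate}
\item Window $36$: a type $c$ at $\pi_0$ hears a type $h$ at $\pi_4$, with value $\kappa$, if $h$ is non-halting and moves to $c$.
\item Window $37$ ($\pi_1$ hears $\pi_4$): $G(P+\pi_1-\pi_4-3SJ+y)$ equals $g(y)$ where this is defined, and equals $\kappa+3$ at the final positions of the iteration of $g$.
\item Window $30$ ($\pi_4$ hears $\pi_2$): $G=\kappa+2$ on the whole window.
\item Window $67$ ($\pi_5$ hears $\pi_0$): $G(\pi_5-3SJ+y)$ equals $g'(y)$ where this is defined, and equals $\kappa+3$ at the final positions of the iteration of $g'$.
\item Window $28$: a type $h$ at $\pi_2$ hears a type $c$ at $\pi_0$, with value $\kappa+1$, if the mark of $c$ equals the direction of $h$.
\item Window $31$: a type $h$ at $\pi_3$ hears a type $c$ at $\pi_0$, with value $\kappa+3$, under the same condition.
\end{enumerate}
Rules 1, 5 and 6 are well defined because the phase difference determines $h$ and $c$. Define
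\[
a(c)=\lfloor87u\rfloor-3S\ell(c),\qquad a(h)=\lfloor87u\rfloor-\pi_4-3S\ell(h).
\]
These ages lie in windows $87$ and $29$. Finally, put $G(a(h))=1$ for accepting $h$. No column ever reads these last entries. The support of $G$ lies in windows $28$ to $67$, hence in $[T,P-T/2]$. The largest delay is $d(\kappa+3)<27u\le T-2$. So we have a timing system.

\emph{One step of $M$.} Take the starting time to be $\lfloor87u\rfloor$. The head column is then at $\pi_4$, and all others are at $\pi_0$. If $M$ has halted, no column hears and nothing changes. Otherwise there are three stages, and at each moment exactly one ordered pair hears.

First, the column to which the head moves jumps to $\pi_1$ by rule 1. By rule 2 it makes $F$ jumps, which advance it by $\Delta+3S(\ell(h')-\ell(c))$, and then one more. It reaches $\pi_2$, with type $h'$, at time $(F+3)P+\pi_2+3S\ell(h')$. Rule 5 does not yet apply, because the only neighbor it has at $\pi_0$ lies ahead of it.

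Second, the old head column hears it and jumps to $\pi_5$ by rule 3. Guided by its other neighbor, it makes $F+1$ jumps by rule 4. It reaches $\pi_0$, with type $c'$, at time $(2F+6)P+3S\ell(c')$.

Third, the mark of $c'$ is the direction of $h'$, so rules 5 and 6 apply. The new head column reaches $\pi_4$ at time $(2F+8)P+\pi_4+3S\ell(h')$.

After this no column resets before time $(2F+9)P$. The claim follows with $K=2F+8$. Since $F,S=O(\log J)$, we have $P=O(W)=O(J\log^2J)$.
\end{proof}

\section{Tensor RNNs with One Neuron per Column are Turing Complete}\label{sec:neuron}

Let $q(x)=4x(1-2x)$ and $p(v)=q(\sigma(-v))$. With $x=\sigma(-v)$ we have $p'(v)=4x(1-x)(4x-1)$. Hence $p$ is unimodal, $|p'|\le3$, and
\begin{equation}\label{eq:p}
\begin{aligned}
p(v)&=v(1+O(|v|)),& p'(v)&=1+O(|v|)&&\text{for }|v|\le\tfrac12,\\
p(v)&=4e^{-v}(1+O(e^{-v})),& p'(v)&=-4e^{-v}(1+O(e^{-v}))&&\text{for }v\ge3.
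\end{aligned}
\end{equation}
On both ranges the derivative of $\ln|p'|$ is bounded.

Fix a timing system. One of its time units will take $R$ network steps, where $R$ is the least odd integer with $R\ge R_0+4\log_2P$, and $R_0$ is a sufficiently large absolute constant. Then $P\le2^R$ and $G\le R/4$. Put
\[
\Lambda=R^3,\qquad\lambda=e^\Lambda,\qquad\delta=8^{-R}.
\]
Let $\omega\in[\Lambda-\ln\Lambda,\Lambda]$ solve $\omega=\Lambda-\ln(\omega/4)$. A table entry $g$ will be transmitted as the number $\gamma(g)$, where
\[
\gamma(0)=0,\qquad \gamma(g)=(g-1)\Lambda+\omega\quad(g\ge1).
\]

An uncoupled neuron will follow the map $f(v)=\eta+\lambda p(v)$. Small values grow by a factor of about $\lambda$ per step. A pulse of height about $j\Lambda$ is followed by a value of about $\lambda^{1-j}$, and so by another pulse $j$ steps later. We choose $\eta$ so that the pulse heights spell out $G$. A weak input at the start of the cycle is amplified until it multiplies the height of the last pulse by about $3^g$, which produces the delay. The orbit then overshoots into the flat tail of $p$, where all accumulated error is erased. The next lemma makes this precise.

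\begin{lemma}\label{lem:cell}
There are $0<\varepsilon\le\eta<1$, with $\ln(1/\varepsilon)=O(PR^4)$, such that the following holds. Let $g$ be a value of $G$, and let $L=R(P+d(g))$. Call a sequence \emph{$g$-admissible} if
\[
v_0=\eta+\varepsilon s_0,\qquad v_t=\eta+o_t+\varepsilon s_t,\qquad o_t=\lambda p(v_{t-1})\quad(t\ge1),
\]
where $|s_0-\gamma(g)|\le\delta$ and $|s_t|\le3\lambda^{3/4}$ for $t\ge1$. Every such sequence satisfies:
\begin{enumerate}
\item[(a)] $|o_t|\le\lambda^{3/4}$ for $1\le t\le L$;
\item[(b)] $o_{Ra}$ and $v_{Ra}$ are within $\delta/4$ of $\gamma(G(a))$ for all integers $0<a<L/R$;
\item[(c)] $L-1$ is the first time at which $v_t>\lambda^{1/3}$, and $|o_L|\le\varepsilon\delta/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
All implied constants are absolute, and $o(\cdot)$ refers to $R\to\infty$. We write $x\approx y$ for $x=y(1+O(\lambda^{-1/4}))$. Note that $RP\Lambda=2^{O(R)}=\lambda^{o(1)}$.

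\emph{Step 1: pulse times.} We define times $t_0<\dots<t_N$. Take
\[
t_0\in\{RT-2,RT-1\},\qquad t_{N-1}=R(P-\lfloor T/4\rfloor)-1,\qquad t_N=RP-(R+3)/2.
\]
Every integer from $t_0$ to $t_{N-1}$ is a pulse time, with these exceptions: omit $Ra$ if $G(a)=0$, and omit the integers strictly between $Ra$ and $Ra+G(a)$ if $G(a)\ge1$. Choose $t_0$ so that $N-1$ is odd. The gaps $j_i=t_{i+1}-t_i$ satisfy
\[
1\le j_i\le RT/4\le t_0-2,\qquad j_{N-1}\ge RT/8.
\]
A multiple $Ra$ is a pulse time exactly when $G(a)\ge1$. In that case its gap is $G(a)$, and $Ra+G(a),\dots,Ra+R-1$ are at least $3R/4$ consecutive pulse times, all before $t_{N-1}$.

\emph{Step 2: the motion after a pulse.} Suppose that $\Lambda/2\le y_0\le(t_0-1)\Lambda$ and that $|y_j-\lambda p(y_{j-1})|\le\lambda^{1-t_0}$ for $j\ge1$. Then
\begin{equation}\label{eq:run}
y_j\approx4\lambda^je^{-y_0}\qquad\text{for all $j\ge1$ with }4\lambda^je^{-y_0}\le\lambda^{2/3}.
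\end{equation}
This follows from \eqref{eq:p} by induction on $j$. The first application of $p$ has relative error $O(\lambda^{-1/2})$. The additive error at step $j$ has relative size $O(\lambda^{-j})$. The remaining relative errors are $O(y_1),\dots,O(y_{j-1})$, and they sum geometrically to $O(\lambda^{-1/3})$. We will have $\varepsilon\le\lambda^{-t_0}\le\eta\le\lambda^{1/2-t_0}$, so the additive errors of admissible sequences are small enough for \eqref{eq:run}.

\emph{Step 3: writing the table into $\eta$.} Let $z_0=\eta$ and $z_{t+1}=f(z_t)$. Put
\[
I_i=[(j_i-\tfrac12)\Lambda,(j_i+\tfrac12)\Lambda]\quad(i<N),\qquad I_N=\{Y\},\qquad Y=\tfrac12R\Lambda\,3^{1-\omega/\Lambda}.
\]
These sets lie in $[\Lambda/2,RT\Lambda]$. We claim that some $\eta\in[\lambda^{-t_0},\lambda^{1/2-t_0}]$ gives $z_{t_i}\in I_i$ for all $i$.

For $\eta$ in this range, the argument of Step 2 gives $z_t\approx\lambda^t\eta$ for $t\le t_0$. So $z_{t_0}$ takes every value in $I_0$. Suppose that $z_{t_i}$ takes every value in $I_i$ on some closed interval of $\eta$, where $i<N$. Pass to a closed subinterval that it maps onto $I_i$. By \eqref{eq:run}, the two endpoints of $I_i$ give $z_{t_{i+1}}\approx4\lambda^{\pm1/2}$. By continuity, $z_{t_{i+1}}$ takes every value in $I_{i+1}$ on this subinterval. The claim follows by induction, and we fix such an $\eta$.

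At non-pulse times $t<t_N$ we now have $0<z_t\le\lambda^{-1/2}$. At pulse times, \eqref{eq:run} gives
\begin{equation}\label{eq:back}
z_{t_i}=j_i\Lambda-\ln(z_{t_{i+1}}/4)+O(\lambda^{-1/4})\qquad(i<N).
\end{equation}
When $j_i=1$, this implies $|z_{t_i}-\omega|\le(2/\Lambda)|z_{t_{i+1}}-\omega|+O(\lambda^{-1/4})$. If $G(a)\ge1$, we apply this backwards along the consecutive pulses from Step 1 and get
\[
|z_{Ra+G(a)}-\omega|\le(2/\Lambda)^{R/2}RT\Lambda+O(\lambda^{-1/4})=o(\delta).
\]
One more use of \eqref{eq:back}, together with the bound at non-pulse times, shows that
\begin{equation}\label{eq:table}
z_{Ra}=\gamma(G(a))+o(\delta)\qquad\text{whenever }0<Ra<t_{N-1}.
\end{equation}

\emph{Step 4: choosing $\varepsilon$.} Let $D_t=\prod_{t'<t}f'(z_{t'})$. By \eqref{eq:p} and \eqref{eq:run},
\[
D_t\approx\lambda^t\quad(t\le t_0),\qquad D_t\approx-z_tD_{t_i}\quad(t_i<t\le t_{i+1}).
\]
Thus $D_{t_i}$ has sign $(-1)^i$, and $|D_{t_{i+1}}|\ge(\Lambda/3)|D_{t_i}|$. Over the non-pulse times that immediately precede $t_i$, the sum of $|D_t|$ is $O(|D_{t_i}|/\lambda)$. Also $z_t\ge\lambda^{-j_i}\ge\lambda^{2-t_0}$ for $t_i<t\le t_{i+1}$, so $|D_t|\ge\lambda/2$ for $1\le t\le t_N$.

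Let $D_*=D_{t_{N-1}}$, which is negative. The bounds just given show that
\begin{equation}\label{eq:sum}
\sum_{t<t_{N-1}}\Bigl|\frac{D_t}{D_*}\Bigr|=O\Bigl(\frac1\lambda+\frac1{z_{t_{N-1}}}\Bigr)=O\Bigl(\frac1{RT\Lambda}\Bigr).
\end{equation}
This estimate is the reason for the long last gap. Define
\[
\varepsilon=\frac{\ln3}{\Lambda|D_*|}.
\]
Since $\lambda^{t_0}/2\le|D_*|\le(3\lambda)^{RP}$, we have $\varepsilon\le\lambda^{-t_0}$ and $\ln(1/\varepsilon)=O(PR^4)$.

\emph{Step 5: the response to the input.} For a $g$-admissible sequence, write $v_t-z_t=\varepsilon D_tw_t$. By the mean value theorem,
\[
w_0=s_0,\qquad w_{t+1}=\rho_tw_t+\frac{s_{t+1}}{D_{t+1}},\qquad\rho_t=\frac{f'(\xi_t)}{f'(z_t)},
\]
with $\xi_t$ between $z_t$ and $v_t$. We show by induction that $|w_t|\le R\Lambda$ for $t\le t_{N-1}$. This bound implies
\begin{equation}\label{eq:dev}
|v_t-z_t|\le2R\,|D_t/D_*|.
\end{equation}
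Suppose it holds before time $t$. By \eqref{eq:sum}, the earlier deviations sum to $O(1/(T\Lambda))$. Each earlier $\xi_{t'}$ therefore lies in the same range of \eqref{eq:p} as $z_{t'}$. As $\ln|p'|$ is Lipschitz there, every product of distinct earlier factors $\rho_{t'}$ is $1+O(1/(T\Lambda))$. Hence
\begin{equation}\label{eq:w}
w_t=s_0\Bigl(1+O\Bigl(\frac1{T\Lambda}\Bigr)\Bigr)+O(RP\lambda^{-1/4})=\gamma(g)+O(R/T).
\end{equation}
Since $\gamma(g)\le R\Lambda/4$, this completes the induction.

Let $0<Ra<t_{N-1}$. If $Ra$ is not a pulse time, then $|D_{Ra}/D_*|=O(1/\lambda)$. If it is, then $|D_{Ra}/D_*|\le(3/\Lambda)^{R/2}$ by Step 1. In both cases \eqref{eq:table} and \eqref{eq:dev} give
\begin{equation}\label{eq:read}
v_{Ra}=\gamma(G(a))+o(\delta).
\end{equation}

\emph{Step 6: the delay and the reset.} By \eqref{eq:w} and the choice of $\varepsilon$,
\[
v_{t_{N-1}}-z_{t_{N-1}}=-\frac{\gamma(g)\ln3}{\Lambda}+O\Bigl(\frac R{T\Lambda}\Bigr).
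\]
Apply \eqref{eq:run} to both $v$ and $z$ from time $t_{N-1}$, and divide. This gives
\[
v_{t_N}=Y\,3^{\gamma(g)/\Lambda}\Bigl(1+O\Bigl(\frac R{T\Lambda}\Bigr)\Bigr).
\]
For $g\ge1$ we have $Y3^{\gamma(g)/\Lambda}=\frac12R\Lambda3^g=\Lambda(R/2+Rd(g))\le RT\Lambda$. For $g=0$ we have $Y=\Lambda(R/2+O(R\ln\Lambda/\Lambda))$. Since $\Lambda=R^3$, in both cases
\[
v_{t_N}=\Lambda\bigl(R/2+Rd(g)+O(1/R)\bigr).
\]
This is at most $(t_0-1)\Lambda$, because $d(g)\le T-2$. Now $L-1-t_N=(R+1)/2+Rd(g)$, so \eqref{eq:run} gives
\[
v_{L-1}\approx4\lambda^{1/2+O(1/R)},\qquad\text{and hence}\qquad\lambda^{1/3}<v_{L-1}<\lambda^{2/3}.
\]
Therefore $|o_L|\le5\lambda\exp(-\lambda^{1/3})$. This is less than $\varepsilon\delta/4$, since $\ln(1/\varepsilon)=2^{O(R)}$.

At all times strictly between $t_{N-1}$ and $L-1$, other than $t_N$, \eqref{eq:run} gives $v_t=O(\lambda^{-1/3})$. These times include all remaining multiples $Ra<L$, and for them $G(a)=0$. So \eqref{eq:read} holds for all $0<a<L/R$. All values before time $L-1$ are $O(RT\Lambda)$ in magnitude, and $o_t=v_t+O(1/\lambda)$ throughout. This proves (a), (b) and (c).
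\end{proof}

\begin{theorem}\label{thm:main}
For every TM $M$ with $n$ states and $m$ symbols, there are positive dyadic rationals $\theta_0,\theta_1,\theta_2$ such that the TRNN with one neuron per column
\begin{equation}\label{eq:net}
Z_i^{t+1}=\sigma\Bigl(-\theta_0-\theta_1q(Z_i^t)-\theta_2\bigl(q(Z_{i-1}^t)+q(Z_{i+1}^t)\bigr)\Bigr),\qquad q(x)=4x(1-2x),
\end{equation}
stably simulates $M$ with slowdown $\tau=O(m^2n\log^4(mn))$ and precision $b=O(m^2n\log^6(mn))$. Its weights have magnitude at most $\exp(O(\log^3(mn)))$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:cell} to the timing system of Theorem~\ref{thm:timing}. Let $\theta_0,\theta_1,\theta_2$ be $\eta,\lambda,\varepsilon\lambda$, rounded up to multiples of $2^{-b}$. In a run with errors, let $-v_i^t$ be the argument of $\sigma$ that produces $Z_i^t$, so that $|Z_i^t-\sigma(-v_i^t)|\le2^{-b}$. With $o_i^t=\lambda p(v_i^{t-1})$ we have
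\begin{equation}\label{eq:lattice}
v_i^t=\eta+o_i^t+\varepsilon\bigl(o_{i-1}^t+o_{i+1}^t+\chi_i^t\bigr),\qquad|\chi_i^t|=O(\lambda2^{-b}/\varepsilon).
\end{equation}
Choose $b=O(PR^4)$ so that $|\chi_i^t|\le\delta/4$ and $12\lambda2^{-b}\le\varepsilon$.

\emph{Codes.} For $0<a<P$, let $V_a$ be the set of values $v_{Ra}$ of $0$-admissible sequences. It is compact, being a continuous image of a box. Let $X_a$ be the set of points of $[0,1]$ within $2^{-b}$ of $\sigma(-V_a)$. Each $X_a$ is compact and contains a multiple of $2^{-b}$.

The sets $X_a$ are pairwise disjoint. To see this, let $x\in X_a$. Since $|q'|\le12$ on $[0,1]$, the number $y=\eta+\lambda q(x)$ is the value at time $Ra+1$ of a $0$-admissible sequence. Continue that sequence with $s_t=0$. By (c), the orbit of $y$ under $f$ first exceeds $\lambda^{1/3}$ after exactly $R(P-a)-2$ steps. So $x$ determines $a$.

Code a type $\alpha$ by $X_{a(\alpha)}$, and code a content by the union of the codes of its types. Choose the start vectors as multiples of $2^{-b}$ in the codes of the initial types. The marked blank in cell $-1$ supplies $x_*$. By (b), the set $V_{a(\alpha)}$ lies within $\delta/4$ of $\omega$ if $\alpha$ is accepting, and within $\delta/4$ of $0$ otherwise. So accepting codes lie below $1/8$, and all other codes lie above $3/8$.

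\emph{The network follows the timing system.} By the definition of $X_a$, we can supply each column at time $0$ with a $0$-admissible past. We claim that whenever column $i$ resets at time $t$ in the timing system and reads $g$, the sequence $v_i^{Rt},\dots,v_i^{Rt+L-1}$ is $g$-admissible, where $L=R(P+d(g))$.

We use induction on network time. The outputs $o$ at the current time depend only on earlier values. Those values form admissible initial segments, which can be continued with zero inputs, so (a)--(c) apply to the current outputs. If column $i$ is not resetting, its input in \eqref{eq:lattice} has magnitude at most $2\lambda^{3/4}+\delta/4\le3\lambda^{3/4}$, by (a). If it is resetting, and its neighbors have ages $a$ and $a'$, its value is $\eta+\varepsilon s_0$ with
\[
s_0=o_i/\varepsilon+o_{i-1}+o_{i+1}+\chi_i.
\]
The four terms are within $\delta/4$ of $0$, $\gamma(G(a))$, $\gamma(G(a'))$ and $0$, respectively. Here we use (c) for column $i$ and for a neighbor of age $0$, and (b) for a neighbor of positive age. The run is clean, so $g$ is a value of $G$ and $\gamma(G(a))+\gamma(G(a'))=\gamma(g)$. Thus $|s_0-\gamma(g)|\le\delta$, which proves the claim.

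It follows that an idle column of age $a>0$ has its activity in $X_a$. By Theorem~\ref{thm:timing}, the network simulates $M$ with $\tau=KPR$. The stated bounds follow from $K,R=O(\log J)$, $P=O(J\log^2J)$ and $\lambda=e^{R^3}$.
\end{proof}

Applying the theorem to a universal machine, such as the one with $6$ states and $4$ symbols used in \cite{MOKG23}, gives the following.

\begin{corollary}
A single network of the form \eqref{eq:net}, with one bounded precision neuron per column, is Turing complete on initial states that are constant outside a finite set. Its running time is within a constant factor of that of the universal machine.
\end{corollary}

In the variables $v$, the network \eqref{eq:net} has the standard form of a diffusively coupled map lattice \cite{Kan84}:
\begin{equation}\label{eq:cml}
v_i^{t+1}=(1-\zeta)\,\psi(v_i^t)+\frac\zeta2\bigl(\psi(v_{i-1}^t)+\psi(v_{i+1}^t)\bigr),
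\end{equation}
where $\psi=\theta_0+(\theta_1+2\theta_2)p$ and $\zeta=2\theta_2/(\theta_1+2\theta_2)$.

\begin{corollary}
Every TM is simulated, cell for cell and in linear time, by a scalar lattice \eqref{eq:cml} with $0<\zeta<1$ and an analytic unimodal map $\psi$.
\end{corollary}

\section{Lower Bounds on Precision, Time and Order}\label{sec:lower}

We now show that the costs in Theorem~\ref{thm:main} cannot be avoided. The proof uses standard counting and truncation arguments, as in \cite{ADO91,SS94}.

\begin{theorem}\label{thm:lower}
Let $n\ge3$. Suppose that every TM with three symbols and at most $n$ states is simulated, with slowdown at most $\tau$, by some TRNN with $k$ neurons per column.
\begin{enumerate}
\item If the simulations have precision $b$, then $k^3b=\Omega(n)$.
\item If the weights are real numbers of magnitude at most $B\ge2$, then $k^3\tau\log(kB)=\Omega(n/\log n)$.
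\item For arbitrary real weights, $k^3\tau=\Omega(n^{1/4}/\log n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\nu=\lfloor\log_2(n-1)\rfloor$, so that $2^\nu\ge n/2$. Each of the $2^{2^\nu}$ Boolean functions of $\nu$ bits is computed by a machine with $2^\nu+1\le n$ states. The machine keeps the prefix read so far in its state, and halts on cell $\nu$ after $\nu$ steps.

Given a simulation of such a machine, number the neurons so that the first one signals acceptance. Choose a threshold for it that is a multiple of $1/16$ and lies at least $1/16$ from both sides of the gap. The \emph{data} of the simulation are its weights, the six start vectors that can occur, this threshold, and the side that accepts. The data consist of $O(k^3)$ numbers. Together with the slowdown, they determine the Boolean function.

1. Two simulations with the same data compute the same function, even if their slowdowns differ. Indeed, we may inspect column $\nu$ at $\nu$ times a common multiple of the slowdowns. There are $2^{O(k^3b)}$ choices of data, so $2^\nu=O(k^3b)$.

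2. One network step is Lipschitz in the activities and the weights, in the supremum norm, with constant $(kB)^{O(1)}$. Rounding the data to $O(\tau\nu\log(kB))$ bits therefore changes all activities up to time $\tau\nu$ by less than $1/16$. The rounded data and the slowdown still determine the function. Hence $2^\nu=O(k^3\tau\nu\log(kB))$.

3. Treat the slowdown as one more parameter. The answer can be computed with $O(\tau^2\nu^2)$ column updates, each of which takes $O(k^3)$ operations. The resulting class shatters $\{0,1\}^\nu$. Theorem~\ref{thm:km} gives $2^\nu=O(k^{12}\tau^4\nu^4)$.
\end{proof}

For $k=1$ and each fixed $m\ge3$, parts 1 and 2 match Theorem~\ref{thm:main} up to powers of $\log n$. By part 3, simulating every $n$-state machine with one network step per machine step requires $n^{\Omega(1)}$ neurons per column. So neither $11$ nor any other constant suffices for that task.

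\begin{theorem}\label{thm:first}
No first order network with one neuron per column simulates a TM with four or more input symbols, whatever its weights and slowdown.
\end{theorem}

\begin{proof}
On a constant block of columns, such a network acts by a map $H(x)=\sigma(\beta x+\theta)$. Let $\alpha$ be an input symbol. The middle column of a sufficiently long input $\alpha\alpha\cdots\alpha$ shows that the iterate $H^{\tau t}(x_\alpha)$ lies in $C_\alpha$ for every $t$. The map $H^2=H\circ H$ is nondecreasing, so $H^{2\tau t}(x_\alpha)$ converges to a fixed point of $H^2$. This point lies in the compact set $C_\alpha$. Hence $H^2$ has at least four fixed points, and in particular $\beta\ne0$.

The Schwarzian derivative of $H$ is $-\beta^2/2$, so that of $H^2$ is also negative. The positive function $(H^2)'$ therefore has no local minimum, and so takes the value $1$ at most twice. By Rolle's theorem, $H^2$ has at most three fixed points, a contradiction.
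\end{proof}

\section{Conclusion}

A locally connected second order sigmoid network needs exactly one neuron per tape cell to simulate an arbitrary Turing machine in linear time. This holds with bounded precision, persistent errors, symmetric coupling and a constant blank background. The size of the machine is paid for in precision and in the constant of the running time. For a fixed alphabet and quasipolynomial weights, we determined both up to logarithmic factors. Two questions remain open: whether the factor $m^2$ can be reduced to $m$, and whether $k$ neurons per column can achieve the slowdown of roughly $n/k^3$ that Theorem~\ref{thm:lower} permits.

\begin{thebibliography}{99}\small
\bibitem{ADO91} N. Alon, A. K. Dewdney and T. J. Ott. Efficient simulation of finite automata by neural nets. \emph{J. ACM} 38, 1991.
\bibitem{AB99} M. Anthony and P. L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
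\bibitem{BG26} P. D. Bhoyar and P. M. Gade. Universal Boolean computation in negatively coupled circle map lattices. arXiv:2610.16290, 2026.
\bibitem{BCW26} O. Bournez, J. Cohen and A. Wurm. Iterated narrow networks: Turing completeness at width 4 on convex input spaces and the complexity of verification. arXiv:2611.02840, 2026.
\bibitem{BGT14} S. Burckel, E. Gioan and E. Thom\'e. Computation with no memory, and rearrangeable multicast networks. \emph{Discrete Math. Theor. Comput. Sci.}, 2014. arXiv:1310.5380.
\bibitem{Coo04} M. Cook. Universality in elementary cellular automata. \emph{Complex Systems} 15, 2004.
\bibitem{CR26} J. Cotler and J. Rubinfien. Turing's equations are Turing universal. arXiv:2612.19500, 2026.
\bibitem{Kan84} K. Kaneko. Period-doubling of kink-antikink patterns, quasiperiodicity in antiferro-like structures and spatial intermittency in coupled logistic lattice. \emph{Prog. Theor. Phys.} 72, 1984.
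\bibitem{KM97} M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{J. Comput. Syst. Sci.} 54, 1997.
\bibitem{LN90} K. Lindgren and M. G. Nordahl. Universal computation in simple one-dimensional cellular automata. \emph{Complex Systems} 4, 1990.
\bibitem{Maa96} W. Maass. Lower bounds for the computational power of networks of spiking neurons. \emph{Neural Computation} 8, 1996.
\bibitem{MJV26} R. Magen, N. Joshi and G. Vardi. The surprising expressivity of a single neuron with autoregressive chain-of-thought. arXiv:2610.17283, 2026.
\bibitem{MOKG23} A. Mali, A. Ororbia, D. Kifer and L. Giles. On the computational complexity and formal hierarchy of second order recurrent neural networks. arXiv:2309.14691, 2023.
\bibitem{NW06} T. Neary and D. Woods. P-completeness of cellular automaton Rule 110. \emph{ICALP}, 2006.
\bibitem{NW09} T. Neary and D. Woods. Four small universal Turing machines. \emph{Fundamenta Informaticae} 91, 2009.
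\bibitem{OM96} P. Orponen and M. Matamala. Universal computation by finite two-dimensional coupled map lattices. \emph{Workshop on Physics and Computation}, 1996.
\bibitem{PMB19} J. P\'erez, J. Marinkovi\'c and P. Barcel\'o. On the Turing completeness of modern neural network architectures. \emph{ICLR}, 2019.
\bibitem{SS94} H. T. Siegelmann and E. D. Sontag. Analog computation via neural networks. \emph{Theoret. Comput. Sci.} 131, 1994.
\bibitem{SS95} H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. \emph{J. Comput. Syst. Sci.} 50, 1995.
\bibitem{Smi71} A. R. Smith III. Simple computation-universal cellular spaces. \emph{J. ACM} 18, 1971.
\bibitem{SCLG91} G.-Z. Sun, H.-H. Chen, Y.-C. Lee and C. L. Giles. Turing equivalence of neural networks with second order connection weights. \emph{IJCNN}, 1991.
\end{thebibliography}

\appendix
\section{Limitations}

As in the Turing machine constructions of \cite{MOKG23}, neurons are counted per column of an unbounded array. We count the product of a neuron with itself as a second order connection. The proof uses the exponential tail of the logistic sigmoid and does not cover the saturated-linear activation. The tolerated error $2^{-b}$ is independent of the input and the running time, but it is very small, and we make no claim that the weights can be learned. The lower bounds concern simulation in the sense of Definition~\ref{def:sim}. They do not apply when a description of the machine is written on the tape.

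\end{document}
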